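\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\e}{\mathrm{e}}
\newenvironment{Proof}{\noindent{\bf Proof} }{\hfill$\Box$\par\medskip}

\title{On the cycle maximum of multiclass networks of queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the largest population $\Y$ in a busy cycle of a stable open Kelly network of multi-server and infinite-server queues, not all of the latter kind. Routes are arbitrary, and service times are exponential or, at symmetric queues, mixed Erlang. Let $\beta$ be the largest load and $B$ the set of queues that attain it, the bottlenecks. For all of Kelly's queue disciplines we show that $\PP(\Y>N)^{1/N}\to\beta$, and that $\PP(\Y>N)$ is of exact order $N^{|B|-1}\beta^N$ if the work that a customer brings to the bottlenecks has finite variance. If, in addition, each bottleneck is first-come-first-served, processor-sharing or preemptive last-come-first-served, we identify the asymptotic constant in terms of an escape probability.

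For first-come-first-served and processor-sharing bottlenecks, the variance condition can be replaced by a logarithmic tail condition that is necessary and sufficient, and the constant is insensitive to the service time distributions at the bottlenecks. The birth-death formula suggested by Norton's theorem has the wrong constant in general, and we give a class of networks for which its constant is correct. Limit theorems for the sample maxima follow.
\end{abstract}

\section{Introduction}
The time until a shared buffer overflows, and the growth of the record population of a network, are both governed by the tail of $\Y$, the largest number of customers present during one busy cycle \citep{Parekh1989,Asmussen1998}. \citet{Boucherie2022} uses Norton's theorem to replace the population of a product-form network by a birth-death process. This gives for $\PP(\Y>N)$ the expression
\begin{equation}
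\Big[\sum_{i=0}^N \frac{1}{\Psi(i)}\Big]^{-1}, \label{eq:norton}
\end{equation}
where $\Psi(i)$ is the equilibrium probability of $i$ customers divided by that of the empty network. That paper closes with the problem of treating networks of quasi-reversible queues. However, Norton's theorem matches equilibrium probabilities and flows only, and the population is in general not a Markov chain. For two single-server queues in series with arrival rate 1 and service rates 2, we have $\PP(\Y>1)=1-(2/3)^2=5/9$, whereas \eqref{eq:norton} equals $1/2$. The tail of $\Y$ must therefore be found by other means.

For single-class networks of single-server queues, the decay rate is the largest load $\beta$ \citep{Glasserman1995}, and $\PP(\Y>N)$ is of order $N^{|B|-1}\beta^N$, with $B$ the set of bottlenecks \citep{Blanchet2013,BLS2011}. For tandem queues, \citet{Sezer2021} approximates the overflow probability from large initial states by a hitting probability of a limit walk. Exact asymptotics for one queue in a network are studied in \citet{McDonald1999} and \citet{Foley2005}. These papers concern random walks in an orthant. The state of a multiclass network \citep{BCMP1975,Kelly1979} also records the order and the remaining routes of all customers, and we are not aware of a corresponding result for such networks.

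This paper considers stable open Kelly networks of multi-server and infinite-server queues with $0<\beta<1$, in which service consists of exponential stages. Let $\LL$ be the number of stages that a customer needs, and $\LL_B$ the number of those at bottlenecks. Our main result, Theorem \ref{Thm:main}, shows for all of Kelly's disciplines that the decay rate is $\beta$, and that $\PP(\Y>N)$ is of the order of $\Psi(N)$ if $\EE\LL_B^2<\infty$. If, moreover, each bottleneck is first-come-first-served (FCFS), processor-sharing (PS) or preemptive last-come-first-served (LCFS), then
\begin{equation}
\PP(\Y>N)\sim\theta\,\Psi(N)\sim \theta\kappa\, N^{|B|-1}\beta^N,\qquad N\to\infty. \label{eq:main}
\end{equation}
Here $\kappa$ is explicit, and $\theta>0$ is an escape probability for the network with saturated bottlenecks. When the bottlenecks are of these three kinds and are not all LCFS, no second moment is needed: \eqref{eq:main} holds if and only if $\EE[\LL_B;\LL>y]=o(1/\log y)$. Expression \eqref{eq:norton} predicts $\theta=1-\beta$. We show that this is correct for queues in series with FCFS or PS bottlenecks, and that it can be too large by an arbitrary factor for queues in parallel.

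The proof makes the clumping heuristic of \citet{Aldous1989} rigorous: after a short burst of visits to level $N$, the network empties before it comes back. As in \citet{AHT1990} and \citet{Blanchet2013}, we use time reversal. Two arguments take the place of monotonicity and fluid limits. The first derives a polynomial bound on the time to empty from partial balance and an estimate of entropy type; entropy was used for fluid models of FCFS Kelly networks by \citet{Bramson1996}. The second shows that just before a late return to level $N$, the path would have to obey laws of large numbers in both directions of time, and that these are incompatible. The joint use of forward and backward martingales goes back to \citet{LyonsZheng1988}.

Section \ref{sec:2} describes the network and develops these arguments. Section \ref{sec:3} gives the tail of $\Y$ and the limit theorems for sample maxima. Section \ref{sec:4} evaluates $\theta$ in examples.

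\section{The cycle maximum for a single cycle}\label{sec:2}
\subsection{Kelly network}
We use the model of \citet[Chapter 3]{Kelly1979}. Queue $j\in\{1,\ldots,J\}$ has $s_j\in\{1,2,\ldots,\infty\}$ servers and works at rate $\mu_j(n)=\mu_j\min(n,s_j)$ when it holds $n$ customers, where $\mu_j>0$. Put $\bar\mu_j=s_j\mu_j$. The \emph{discipline} of the queue consists of arbitrary probability vectors $\gamma_j(\cdot,n)$ and $\delta_j(\cdot,n)$ on $\{1,\ldots,n\}$, $n\ge1$. Position $l$ receives the fraction $\gamma_j(l,n)$ of the service, and a customer who raises the queue length to $n$ takes position $l$ with probability $\delta_j(l,n)$. The other customers keep their order. The queue is \emph{symmetric} if $\gamma_j=\delta_j$. The classical disciplines are
\[
\begin{array}{ll}
\mbox{FCFS:} & \gamma_j(l,n)=1/\min(n,s_j)\mbox{ for } l\le\min(n,s_j),\quad \delta_j(n,n)=1,\\
\mbox{PS:} & \gamma_j(l,n)=\delta_j(l,n)=1/n,\\
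\mbox{LCFS:} & \gamma_j(n,n)=\delta_j(n,n)=1.
\end{array}
\]

A \emph{route} is a finite non-empty sequence of visits to queues. A visit consists of one \emph{stage} or, at a symmetric queue, of one or more stages, between which the customer keeps its position. Stages require independent exponential amounts of service with mean 1. Customers arrive on countably many routes $r$ in independent Poisson streams with rates $\lambda_r>0$, and $\lambda=\sum_r\lambda_r<\infty$. Route $r$ has $\ell(r)$ stages, of which $\ell_j(r)$ are at queue $j$. Let
\[
\Lambda_j=\sum_r\lambda_r\ell_j(r),\qquad \beta=\max_j\Lambda_j/\bar\mu_j,\qquad B=\{j:\Lambda_j/\bar\mu_j=\beta\}.
\]
\emph{Throughout, we assume that $0<\Lambda_j<\infty$ for all $j$, and that $0<\beta<1$.} Let $\LL=\ell(r)$ and $\LL_B=\sum_{j\in B}\ell_j(r)$ for a route drawn with probabilities $\lambda_r/\lambda$. Then $\EE\LL<\infty$, but $\LL$ may have a heavy tail. Markov routing among finitely many customer types is included by drawing routes in advance. Phase-type service times at symmetric queues are included by uniformisation. In both cases $\LL$ has a geometrically bounded tail.

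A \emph{class} $c$ is a route together with one of its stages, and $\lambda_c$ is the arrival rate of that route. The state $x$ lists the class $c_j(l)$ in each position $l$ of each queue $j$. Write $\n(x)=(n_1,\ldots,n_J)$ for the queue lengths, $|x|$ for their sum, $0$ for the empty state, and $\uv_j$ for the unit vectors. The Markov chain $(X(t),~t\ge0)$ is irreducible and non-explosive, with equilibrium distribution
\begin{equation}
\pi(x)=\pi(0)\prod_{j}\prod_{l=1}^{n_j}\frac{\lambda_{c_j(l)}}{\mu_j(l)}. \label{eq:pi}
\end{equation}
A cycle starts whenever a customer enters the empty network, and $\Y$ is the maximum of $|X(t)|$ over a cycle.

We recall the balance relations behind \eqref{eq:pi}. A transition $\omega$, from $x_\omega$ to $y_\omega$, moves one customer, say on route $r$, and specifies the positions that it leaves and takes. Let $z$ be the state formed by the other customers, and $\n_\omega=\n(z)$. The \emph{flow} $w_\omega$ is $\pi(x_\omega)$ times the rate of $\omega$, and equals $\pi(z)\lambda_r\gamma\delta$. Here $\gamma$ belongs to the position left and is omitted for an arrival, and $\delta$ belongs to the position taken and is omitted for a departure or a change of stage within a visit. Reversing all routes and interchanging $\gamma_j$ and $\delta_j$ reverses all flows. We call the result the \emph{reversed network}. It has the same $\pi$ and the same total rate out of each state.

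The flow out of $x$ by completion of a stage at queue $j$, and the flow into $x$ by the start of a stage at queue $j$, both equal $\pi(x)\mu_j(n_j)$. These transitions have $\n_\omega=\n(x)-\uv_j$. The flow out of $x$ by arrivals, and the flow into $x$ by departures, both equal $\lambda\pi(x)$. These have $\n_\omega=\n(x)$. Hence
\begin{equation}
\sum_\omega w_\omega\, g(x_\omega,\n_\omega)=\sum_\omega w_\omega\, g(y_\omega,\n_\omega) \label{eq:pb}
\end{equation}
for every $g$ for which one side converges absolutely. Also, $\sum_\omega w_\omega=\lambda+\sum_j\Lambda_j<\infty$.

Under $\pi(\cdot\,|\,\n)$ the classes are independent, with distribution $p_j(c)=\lambda_c/\Lambda_j$ at queue $j$. Put
\[
m_j(n)=\prod_{l=1}^n\frac{\Lambda_j}{\mu_j(l)},\qquad m(\n)=\prod_j m_j(n_j),\qquad \Psi(N)=\sum_{n_1+\cdots+n_J=N}m(\n),\qquad \pi_N=\pi(\,\cdot\mid |x|=N).
\]
The sequence $m_j(n)\beta^{-n}$ is summable for $j\notin B$, and equals $s_j^{s_j}/s_j!$ for $j\in B$ and $n\ge s_j$. Dominated convergence gives
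\begin{equation}
\Psi(N)\sim\kappa N^{|B|-1}\beta^N,\qquad \kappa=\frac{1}{(|B|-1)!}\prod_{j\in B}\frac{s_j^{s_j}}{s_j!}\prod_{j\notin B}\sum_{n\ge0}m_j(n)\beta^{-n}. \label{eq:Psi}
\end{equation}
In the same way, under $\pi_N$ the state of the queues outside $B$ converges in total variation to the distribution $\widehat\pi$ of the form \eqref{eq:pi} with $\lambda_c/\beta$ in place of $\lambda_c$, and $(n_j/N)_{j\in B}$ is asymptotically uniform on the simplex. In particular,
\begin{equation}
\lim_{\xi\downarrow0}\limsup_{N\to\infty}\pi_N\big(\min_{j\in B}n_j<\xi N\big)=0. \label{eq:large}
\end{equation}
Below, $C$ denotes finite constants that do not depend on $N$ and may change from line to line. From \eqref{eq:Psi},
\begin{equation}
\pi(|x|\ge N-v)\le C\beta^{-v}\,\pi(|x|=N),\qquad N\ge1,\ v\ge0. \label{eq:ratio}
\end{equation}

\subsection{A time-reversal relation for the cycle maximum}
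Let $\PP_N$ be the law of the network started from $\pi_N$, $N\ge1$. Let $\tau$ be the first time at which the network is empty, $\sigma_k$ the time of the $k$-th jump of the population from $N$ to $N+1$, and $q_N=\PP_N(\tau<\sigma_1)$.

\begin{Lemma}\label{Lem:rev}
(a) $\PP(\Y>N)=\Psi(N)q_N$.

(b) Under $\PP_N$, the path on $(0,\sigma_k)$ read backwards has the law of the path of the reversed network, started from $\pi_N$, up to its own time $\sigma_k$. In particular, $q_N$ and the law of $\sigma_1$ are the same for both networks.

(c) $\PP_N(\sigma_k>2kt)\le k\,\PP_N(\sigma_1>t)+Ck/t$ for all $k\ge1$ and $t>0$.
\end{Lemma}
\begin{Proof}
In equilibrium, departures lead into $x$ at rate $\lambda\pi(x)$. So the Palm distribution of the state after a jump from $N+1$ to $N$ is $\pi_N$. Those jumps after which the network empties before it returns to $N+1$ occur at rate $\lambda\pi(0)\Psi(N)q_N$. A cycle contains one such jump if its maximum exceeds $N$, and none otherwise. Cycles start at rate $\lambda\pi(0)$, which proves (a).

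A path on $(0,\sigma_k)$ begins and ends at level $N$, and crosses between $N$ and $N+1$ exactly $k-1$ times in each direction. Its density is the product of $\pi_N$ at the first state, the transition rates, the exponential holding factors, and a factor $\lambda$ for the arrival at $\sigma_k$. By reversal of the flows, this is also the density of the reversed path in the reversed network. This proves (b).

The interval $(0,\sigma_k)$ consists of $k$ periods at or below $N$ and $k-1$ periods above $N$. By Palm stationarity, each of the former is distributed as $\sigma_1$, and each of the latter has mean $\pi(|x|>N)/(\lambda\pi(|x|=N))\le C$. Markov's inequality gives (c).
\end{Proof}

\subsection{The time to empty}
The next bound needs no assumption on the disciplines and no moment beyond $\EE\LL$.

\begin{Lemma}\label{Lem:empty}
Let $\alpha\le\e^N\pi_N$ be an initial distribution under which the customers present have at most $W$ stages left in total. Then, with $C$ depending only on the network,
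\[
\PP_\alpha(\tau>t)\le C(N^5+W)/t+C\e^{-N},\qquad 0<t\le\e^N.
\]
\end{Lemma}
\begin{Proof}
By \eqref{eq:Psi} we have $\alpha\le K\pi$ with $K=\e^{CN}$, and we can take $H$ to be a fixed integer multiple of $N$ with $K\pi(|x|=H)\le\e^{-2N}$. The population exceeds $H$ before time $\e^N$ with probability at most $\lambda\e^NK\pi(|x|=H)\le\lambda\e^{-N}$. It therefore suffices to show that the mean exit time $T$ from $D=\{x:1\le|x|\le H\}$ satisfies $T\le C(N^5+W)$. In $D$ the total transition rate lies between $\lambda$ and $CN$, and $H$ successive arrivals lead out of $D$. Hence $T\le(CN)^{H+1}$, and $\log^+(KT)\le CN^2$.

Let $\pi(x)f(x)$ be the expected time spent in $x$ before the exit, so that $f=0$ outside $D$. The expected number of transitions $\omega$ up to and including the exit is $w_\omega f(x_\omega)$, and $\sum_\omega w_\omega f(x_\omega)\le CNT$.

\emph{Step 1.} We bound $\Gamma=\sum_\omega w_\omega|f(y_\omega)-f(x_\omega)|$. For $v\ge1$ let $S_v=\{f>v\}\subset D$. The expected number of exits from $S_v$, minus that of entries, is $\alpha(S_v)$. Since the flows $w$ into and out of $S_v$ are equal,
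\[
\sum_{\omega\text{ enters or leaves }S_v}w_\omega\,|f(x_\omega)-v|=\alpha(S_v)\le\min(1,KT/v).
\]
Integrate against $dv/v$ over $[1,\infty)$. With $\bar f=\max(f,1)$, this gives
\[
\sum_\omega w_\omega\frac{(\bar f(y_\omega)-\bar f(x_\omega))^2}{2\max(\bar f(x_\omega),\bar f(y_\omega))}\le1+\log^+(KT)\le CN^2 .
\]
By \eqref{eq:pb}, $\sum_\omega w_\omega\max(\bar f(x_\omega),\bar f(y_\omega))\le C(1+NT)$. As $0\le\bar f-f\le1$, the Cauchy-Schwarz inequality yields
\begin{equation}
\Gamma\le CN\sqrt{1+NT}. \label{eq:Gamma}
\end{equation}

\emph{Step 2.} Let $G(\n)$ be the expected time spent with queue lengths $\n$, and $U_c(\n)$ the expected number of completions of class $c$ with $\n_\omega=\n$, both up to the exit. Let $U_{c-}$ be the same function for the class preceding $c$ on its route, or $\lambda_cG$ if $c$ is the first class. Thus $U_{c-}$ counts the starts of class $c$. Let $k_c(x)$ be the number of customers of class $c$ in $x$. Apply \eqref{eq:pb} to $g(x,\n)=h(\n)f(x)k_c(x)$, where $|h|\le1$. This gives
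\begin{align*}
\sum_\n h(\n)\big(U_c(\n)-U_{c-}(\n)\big)&=\sum_\omega w_\omega h(\n_\omega)f(x_\omega)\big(k_c(x_\omega)-k_c(y_\omega)\big)\\
&=\sum_\omega w_\omega h(\n_\omega)k_c(y_\omega)\big(f(y_\omega)-f(x_\omega)\big)\le(H+1)\Gamma.
\end{align*}
Choose $h$ as the sign of $U_c-U_{c-}$, and add along the route $r$ of $c$ to obtain
\begin{equation}
\sum_\n|U_c(\n)-\lambda_cG(\n)|\le\ell(r)(H+1)\Gamma. \label{eq:U}
\end{equation}

\emph{Step 3.} Let $F$ be a finite set of routes and $\epsilon_F=\sum_{r\notin F}\lambda_r\ell(r)$. By Wald's identity, the expected number of completions on routes outside $F$ is at most $W+\epsilon_FT$. The sum of $U_c(\n)$ over the classes at queue $j$ is $\mu_j(n_j+1)G(\n+\uv_j)$. Using \eqref{eq:U} for the routes in $F$, we find numbers $R_j(\n)\ge0$ with
\[
\mu_j(n_j+1)G(\n+\uv_j)\le\Lambda_jG(\n)+R_j(\n),\qquad \sum_{j,\n}R_j(\n)\le(H+1)\Gamma\sum_{r\in F}\ell(r)^2+W+\epsilon_FT .
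\]
Iterate the first inequality along an increasing lattice path from $\mathbf 0$ to $\n'$. We have $G(\mathbf 0)=0$, and $m(\n+\widetilde\n)\le m(\n)m(\widetilde\n)$ because the $\mu_j(\cdot)$ are non-decreasing. Therefore
\[
G(\n')\le\sum_j\ \sum_{\n:\,\n+\uv_j\le\n'}\frac{R_j(\n)}{\mu_j}\,m(\n'-\n-\uv_j).
\]
Summing over $\n'$ gives $T\le(\pi(0)\min_j\mu_j)^{-1}\sum_{j,\n}R_j(\n)$. Fix $F$ with $2\epsilon_F\le\pi(0)\min_j\mu_j$. Then $T\le C(N\Gamma+W)$, and \eqref{eq:Gamma} implies $T\le C(N^5+W)$.
\end{Proof}

\subsection{Returns to a high level}
Consider a \emph{window} of time $(u,u+t)$. A customer present at time $u$ is \emph{old} until it completes its current stage. All other customers are \emph{new}. Let $A$ and $A_r$ count the arrivals in the window, in total and on route $r$. Let $a_c$ and $d_c$ count the stages of class $c$ started and completed in the window, and $o_c$ those completed by old customers. Sums over the classes at queue $j$ are written $a_j$, $d_j$ and $o_j$. A star marks the same quantities for the path read backwards. Thus $A^*$ counts departures, $d_c^*=a_c$, and $o_c^*$ counts the stages started but not completed in the window. Cancelling the stages that are both started and completed in the window gives
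\begin{equation}
a_c-d_c=o_c^*-o_c. \label{eq:cancel}
\end{equation}

Given a finite set $F$ of routes, call its classes \emph{short} and all other classes \emph{long}. For $0<\epsilon\le\eta\le1$, consider the following properties of a window:
\begin{itemize}
\item[(R1)] $|A-\lambda t|\le\epsilon t$;
\item[(R2)] for all $r\in F$, all $j\in B$ and all short classes $c$ at $j$,
\[
|A_r-\lambda_rt|\le\eta t,\qquad \Big|d_j-\int_u^{u+t}\mu_j(n_j(v))\,dv\Big|\le\eta t,\qquad |o_c-p_j(c)o_j|\le\eta t .
\]
\end{itemize}
In this subsection $C$ may depend on $F$, $\eta$ and $\epsilon$.

\begin{Lemma}\label{Lem:lln}
There are $c_1=c_1(\epsilon)>0$ and $c_2=c_2(F,\eta)>0$ with the following properties. The probability that some window $(u,u+t')$ with $t'\ge t$ violates (R1) is at most $C\e^{-c_1t}$. If $X(u)$ has distribution $\pi(\cdot\,|\,\n)$, the probability that some such window violates (R2) is at most $C\e^{-c_2t}$, uniformly in $\n$.
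\end{Lemma}
\begin{Proof}
The arrivals are Poisson processes, and $d_j$ is a unit Poisson process evaluated at the integral in (R2), which is at most $\bar\mu_jt'$. Service rates depend on positions only, so the class of an old customer has no effect until its stage is completed. We may therefore draw it at that moment. The classes of the successive old customers to complete at queue $j$ are then the first terms of an i.i.d.\ sequence with distribution $p_j$. If the bound on $d_j$ holds, at most $(\bar\mu_j+1)t'$ terms are used. The maximal Chernoff inequalities for Poisson processes and Bernoulli sums now bound the probability of a violation with $t'\in[i,i+1]$ by a term that is exponentially small in $i$. Sum over $i\ge\lfloor t\rfloor$.
\end{Proof}

Call a bottleneck $j$ \emph{dispersive} if it is PS, FCFS or the reversal of FCFS. If a dispersive queue holds $n$ customers of whom $k$ are new, and $n\ge k+s_j$, then
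\begin{equation}
\mbox{the new customers receive at most a fraction $k/n$ of the service.} \label{eq:disp}
\end{equation}
This is clear for PS. Under FCFS the first $s_j$ customers are old. Under reversed FCFS only the last customer is served, and it is old because no new customer has more than $s_j-1$ old customers ahead of it. The following condition is invariant under reversal:
\begin{equation}
\EE\LL_B^2<\infty,\quad\mbox{or some bottleneck is dispersive.} \label{eq:H}
\end{equation}

\begin{Lemma}\label{Lem:start}
Assume \eqref{eq:H}. There are a bottleneck $b$ and a finite set $F$ such that for all $0<\epsilon\le\eta\le1$ and $\zeta>0$ there exist $t_1$ and $\xi_1>0$ with the following property. For all large $N$, with $\PP_N$-probability at least $1-\zeta$, every window $(0,t)$ with $t_1\le t\le\xi_1N$ satisfies (R1), (R2) and
\begin{itemize}
\item[{\rm(R3)}] $n_j\ge s_j$ throughout the window for all $j\in B$; at most $\eta t$ customers are outside $B$ at its start; and at most $(1-\beta)\bar\mu_bt/2$ stages of long classes are completed at $b$.
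\end{itemize}
\end{Lemma}
\begin{Proof}
Let $b$ be a dispersive bottleneck if there is one, and any bottleneck otherwise. Put $\Delta=(1-\beta)\bar\mu_b/2$. If $b$ is dispersive, choose $F$ with $(\bar\mu_b+1)p_b(\mbox{long})<\Delta/2$. Otherwise use $\EE\LL_B^2<\infty$ to choose $F$ with
\begin{equation}
\sum_{r\notin F}\lambda_r\ell_b(r)\Big(1+\sum_{j\in B}(\bar\mu_j+1)\frac{\ell_j(r)}{\Lambda_j}\Big)<\Delta. \label{eq:F}
\end{equation}

By \eqref{eq:large}, the convergence to $\widehat\pi$ and Lemma \ref{Lem:lln}, we can choose $\xi_0>0$ and $t_1$ such that for large $N$ the following event has probability at least $1-\zeta/2$: initially each bottleneck holds at least $2\xi_0N$ customers, at most $\eta t_1$ customers are outside $B$, and (R1) and (R2) hold for all $t\ge t_1$. We work on this event. Then $d_j\le(\bar\mu_j+1)t$ for $j\in B$. So if $\xi_1$ is small, each bottleneck keeps at least $\xi_0N$ customers until time $\xi_1N$. Only the last part of (R3) remains.

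Suppose that $b$ is not dispersive. A customer who completes a stage at $b$ in $(0,t)$ was outside $B$ at time 0, or arrived in $(0,t)$, or is among the first $(\bar\mu_j+1)t$ old customers to complete at some $j\in B$. Sum $\ell_b$ over the long customers in these three groups. The first sum is tight. The others are bounded by a compound Poisson process and by partial sums of the i.i.d.\ sequences of Lemma \ref{Lem:lln}, whose laws do not depend on $N$. By the strong law, the total of these bounds divided by $t$ tends to the left-hand side of \eqref{eq:F}. Increasing $t_1$ completes this case.

Suppose that $b$ is dispersive. By the strong law, for $t_1$ large, long old customers account for at most $\Delta t/2$ completions at $b$ for all $t\ge t_1$, except with probability $\zeta/4$. Every new customer belongs to one of the three groups above. So up to time $\xi_1N$ there are at most $C_0\xi_1N$ of them, where $C_0=\lambda+2+\sum_{j\in B}(\bar\mu_j+1)$. Stop when $b$ first holds more than $C_0\xi_1N$ new customers or fewer than $\xi_0N$ customers. By \eqref{eq:disp}, for small $\xi_1$ the completions by new customers at $b$ until then are dominated by a Poisson process of rate $\bar\mu_bC_0\xi_1/\xi_0<\Delta/2$. Apply the strong law to this process and increase $t_1$ once more.
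\end{Proof}

\begin{Lemma}\label{Lem:return}
Assume \eqref{eq:H}. For every $\zeta>0$ there exist $t_0$ and $\xi\in(0,1]$ such that for all large $N$ and all $k\ge1$,
\[
\PP_N(t_0\le\sigma_k\le\e^{\xi N})\le2\zeta .
\]
\end{Lemma}
\begin{Proof}
Take $b$ and $F$ from Lemma \ref{Lem:start} for the reversed network, identifying each route with its reversal. Put $C_1=(2J+3)\sum_{r\in F}\ell(r)^2$. Choose, in this order, $\eta\le1$, $\epsilon\le\eta$ and $M$ such that
\[
(C_1+1)\eta<(1-\beta)\bar\mu_b/2,\qquad 2\epsilon\log(1/\beta)\le c_2/2,\qquad M\min(c_1,c_2/2)\ge2 .
\]
Take $t_1$ and $\xi_1$ from Lemma \ref{Lem:start}, and let $\xi=\min(1,\xi_1/(2M))$.

For large integers $i$ put $u_i=i-M\log i>0$, and consider the windows that start at $u_i$ and have length at least $M\log i$. Let $E_i$ be the event that one of them violates (R1). Let $E_i'$ be the event that one of them violates (R2) and $|X(u_i)|\ge N-2\epsilon(M\log i+1)$. Lemma \ref{Lem:lln} gives $\PP_N(E_i)\le Ci^{-2}$. Since $\PP_N\le\PP_\pi/\pi(|x|=N)$, Lemma \ref{Lem:lln} and \eqref{eq:ratio} give
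\[
\PP_N(E_i')\le C\beta^{-2\epsilon M\log i}\,i^{-c_2M}\le Ci^{-2}.
\]
Choose an integer $t_0$ so large that $M\log t_0\ge t_1$ and $\sum_{i\ge t_0}\PP_N(E_i\cup E_i')\le\zeta$. By Lemmas \ref{Lem:rev}(b) and \ref{Lem:start}, outside a further event of probability at most $\zeta$, every window $(\sigma_k-t,\sigma_k)$ with $t_1\le t\le\min(\xi_1N,\sigma_k)$ satisfies (R1)--(R3) when read backwards.

Suppose that none of these exceptional events occurs and that $t_0\le\sigma_k\le\e^{\xi N}$. We derive a contradiction. Let $i=\lfloor\sigma_k\rfloor$, and let $t\in[M\log i,M\log i+1)$ be the length of the window $(u_i,\sigma_k)$. For large $N$, this window satisfies (R1)--(R3) backwards and (R1) forwards. The population at its end is $N$, so
\[
\big||X(u_i)|-N\big|=|A^*-A|\le2\epsilon t .
\]
As $E_i'$ does not occur, the window also satisfies (R2) forwards.

For $j\in B$, both $d_j$ and $a_j=d_j^*$ are now within $\eta t$ of $\bar\mu_jt$, so that $|a_j-d_j|\le2\eta t$. For a short class $c$ at $j\in B$, \eqref{eq:cancel} and (R2) in both directions give
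\[
|a_c-d_c|\le2\eta t+p_j(c)|o_j^*-o_j|=2\eta t+p_j(c)|a_j-d_j|\le4\eta t .
\]
At most $\eta t$ customers are outside $B$ at the end of the window, and hence at most $\eta t+2\epsilon t+2J\eta t$ at its start. It follows that $|a_c-d_c|\le(2J+3)\eta t$ for every short class, at any queue.

For the first class of a route $r\in F$ we have $a_c=A_r\le(\lambda_r+\eta)t$, and each later class starts when its predecessor is completed. So $a_c\le\lambda_rt+(2J+3)\ell(r)\eta t$ for all classes on $r$. Short classes therefore contribute at most $(\Lambda_b+C_1\eta)t$ to $a_b$. By (R3) backwards, long classes contribute at most $(1-\beta)\bar\mu_bt/2$. Since $\Lambda_b=\beta\bar\mu_b$,
\[
(\bar\mu_b-\eta)t\le a_b\le\big(\beta\bar\mu_b+C_1\eta+(1-\beta)\bar\mu_b/2\big)t,
\]
which contradicts the choice of $\eta$.
\end{Proof}

\section{Limit theorems}\label{sec:3}
We first determine the tail of $\Y$. We then turn to $\Y^{(k)}=\max\{\Y_1,\ldots,\Y_k\}$, where $\Y_1,\Y_2,\ldots$ are the i.i.d.\ maxima of the successive cycles.

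\subsection{Tail behaviour}
\begin{Definition}[Saturated network]\label{Def:sat}
Let each bottleneck be FCFS, PS or LCFS. In the saturated network, the arrivals and the queues outside $B$ operate as before, and these queues start from $\widehat\pi$. Each $j\in B$ completes stages at the points of a Poisson process of rate $\bar\mu_j$.

If $j$ is FCFS or PS, each completion is made by a fresh customer, with class drawn from $p_j$, who then continues its route. A customer who starts a stage at $j$ stays there for ever. If $j$ is LCFS, it operates as an LCFS queue that initially holds an infinite stack of customers with i.i.d.\ classes drawn from $p_j$. All these ingredients are independent.

Let $Z(t)$ be the number of arrivals minus the number of departures in $[0,t]$, and
\[
\theta=\PP(Z(t)\le0\mbox{ for all }t\ge0).
\]
\end{Definition}

\begin{Theorem}\label{Thm:main}
Consider a network as in Section \ref{sec:2}, with $0<\beta<1$ and arbitrary disciplines outside $B$.
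\begin{itemize}
\item[(i)] For arbitrary disciplines in $B$, $\lim_{N\to\infty}N^{-1}\log\PP(\Y>N)=\log\beta$.
\item[(ii)] Let $\EE\LL_B^2<\infty$. For arbitrary disciplines in $B$ there is a $\theta_0>0$ such that
\begin{equation}
\theta_0\Psi(N)\le\PP(\Y>N)\le\Psi(N),\qquad N\ge1. \label{eq:order}
\end{equation}
If each bottleneck is FCFS, PS or LCFS, then $\theta>0$ and $\PP(\Y>N)\sim\theta\Psi(N)$.
\item[(iii)] Let each bottleneck be FCFS, PS or LCFS, and not all of them LCFS. Then $\theta>0$, and $\PP(\Y>N)\sim\theta\Psi(N)$ if and only if
\begin{equation}
\lim_{y\to\infty}\,(\log y)\,\EE[\LL_B;\LL>y]=0. \label{eq:L}
\end{equation}
\end{itemize}
\end{Theorem}
\begin{Proof}
By Lemma \ref{Lem:rev}(a) and \eqref{eq:Psi}, all statements concern $q_N\in(0,1]$.

\emph{The decay rate.} Let $0<\epsilon<1$. Choose $y$ such that each $p_j$ gives probability at least $\e^{-\epsilon}$ to routes of at most $y$ stages. Let $\alpha$ be $\pi_N$ conditioned on all customers having such routes, so that $\alpha\le\e^{\epsilon N}\pi_N$. Lemma \ref{Lem:empty} with $W=yN$ gives $\PP_N(\tau\le N^6)\ge\e^{-\epsilon N}/2$ for large $N$.

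If $\sigma_1<\tau\le N^6$, then some jump from $N+1$ to $N$ before time $N^6$ is followed by emptying without a return to $N+1$. In equilibrium such jumps have rate $\lambda\pi(|x|=N)q_N$, and $\PP_N\le\PP_\pi/\pi(|x|=N)$. Hence $\PP_N(\tau\le N^6)\le(1+\lambda N^6)q_N$. Since $\epsilon$ is arbitrary, (i) follows.

\emph{Positivity.} Condition \eqref{eq:H} holds in both (ii) and (iii). Take $\zeta=1/8$ in Lemma \ref{Lem:return}, and take $k$ so large that $k$ or more arrivals occur before $t_0$ with probability at most $1/4$. Then $\PP_N(\sigma_k>\e^{\xi N})\ge1/2$ for large $N$. Lemma \ref{Lem:rev}(c) gives $\liminf_N\PP_N(\sigma_1>t)\ge1/(2k)-C/t$. The left-hand side is non-increasing in $t$, so
\begin{equation}
\liminf_{N\to\infty}\PP_N(\sigma_1>t)\ge\frac1{2k}\qquad\mbox{for all }t. \label{eq:pos}
\end{equation}

\emph{Reduction to bounded times.} Assume \eqref{eq:L}. This holds in (ii), since $\EE[\LL_B;\LL>y]^2\le\EE\LL_B^2\,\EE\LL/y$. Let $0<\xi\le1$. Under $\pi_N$, the probability that some customer has a route of more than $\e^{\xi N/2}$ stages is at most
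\[
CN\,\EE[\LL_B;\LL>\e^{\xi N/2}]+o(1)=o(1),
\]
where the second term accounts for the queues outside $B$. Condition on the complement and apply Lemma \ref{Lem:empty} with $W=N\e^{\xi N/2}$. This shows that $\PP_N(\tau>\e^{\xi N})\to0$. Also, $\PP_N(\tau\le t)\to0$ for fixed $t$, by \eqref{eq:large} and because the bottlenecks have bounded rates. Now
\[
|q_N-\PP_N(\sigma_1>t)|\le\PP_N(\tau\le t)+\PP_N(t<\sigma_1\le\e^{\xi N})+\PP_N(\tau>\e^{\xi N}),
\]
so Lemma \ref{Lem:return} yields
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}|q_N-\PP_N(\sigma_1>t)|=0. \label{eq:local}
\end{equation}
Together with \eqref{eq:pos}, this proves \eqref{eq:order}.

\emph{The constant.} Let each bottleneck be FCFS, PS or LCFS, and fix $t$. Couple the network under $\PP_N$ with the saturated network so that the initial states outside $B$ agree with probability tending to 1. Use the same arrivals, the same service mechanisms outside $B$, the same Poisson processes at the bottlenecks, and the same i.i.d.\ classes for the old customers at the bottlenecks, as in Lemma \ref{Lem:lln}. The number of customers who move in $[0,t]$ is tight. By \eqref{eq:large} and \eqref{eq:disp}, with probability tending to 1 all bottlenecks work at full rate during $[0,t]$, and no new customer completes a stage at an FCFS or PS bottleneck. On these events both networks have the same departures. Without any use of \eqref{eq:L}, we obtain
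\[
\lim_{N\to\infty}\PP_N(\sigma_1>t)=\theta(t):=\PP\big(\max_{u\le t}Z(u)\le0\big).
\]
As $\theta(t)\downarrow\theta$, \eqref{eq:pos} gives $\theta>0$. Under \eqref{eq:L}, \eqref{eq:local} gives $q_N\to\theta$. This proves (ii) and the sufficiency in (iii).

\emph{Necessity.} Suppose that \eqref{eq:L} fails. We have $\lambda\EE[\LL_B;\LL>2y]=\sum_{j\in B}\Lambda_jp_j(\ell>2y)$. On a route of more than $2y$ stages, each class has more than $y$ stages left, counting the current one, in at least one of the two directions. By Lemma \ref{Lem:rev}(b), we may replace the network by its reversal without changing $q_N$ or $\PP_N(\sigma_1>t)$. So we may assume that for some $j\in B$,
\begin{equation}
\limsup_{y\to\infty}\,(\log y)\,p_j(\mbox{more than $y$ stages left})>0. \label{eq:fail}
\end{equation}

Fix a route that visits $j$, and generate the completions at $j$ by thinning a Poisson process of rate $\bar\mu_j$. In an interval of length $N$, with probability at least $\e^{-C_2N}$ for some $C_2>0$, this process has no point and $N+1$ customers arrive on that route. The population then exceeds $N$. Disjoint intervals are independent, so $\PP_N(\sigma_1>\e^{2C_2N})\to0$.

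Call a customer \emph{huge} if it has more than $\e^{3C_2N}$ stages left at time 0. Before $\sigma_1$, stages are completed at rate at most $CN$. Hence $\PP_N(\tau<\sigma_1,\mbox{ some customer is huge})\to0$. By \eqref{eq:fail}, there is a $c_3>0$ with $p_j(\mbox{huge})\ge c_3/N$ for infinitely many $N$.

By \eqref{eq:large}, there is a $\xi>0$ such that for each fixed $t$ and all large $N$, with probability at least $\theta/2$ we have $\sigma_1>t$ and at least $\xi N$ old customers remain at $j$ at time $t$. Given the moves up to time $t$, their classes are still i.i.d.\ with distribution $p_j$. Since
\[
q_N\le\PP_N(\sigma_1>t)-\PP_N(\sigma_1>t,\mbox{ some customer is huge})+o(1),
\]
we find $\liminf_Nq_N\le\theta(t)-\frac12\theta(1-\e^{-c_3\xi})$. Letting $t\to\infty$ gives $\liminf_Nq_N<\theta$.
\end{Proof}

Condition \eqref{eq:L} holds whenever $\EE[\LL\log\LL]<\infty$. Part (ii) applies to every stable Jackson network of multi-server queues. It also applies to the BCMP networks in our model with finitely many customer types and phase-type service times.

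\subsection{Weak convergence of sample maxima}
Following \citet{DeHaanResnick1984}, $\Y^{(k)}$ is called stochastically compact if, after centring and scaling, every subsequence has a further subsequence with a non-degenerate weak limit. The passage from tails to maxima is as in \citet{Anderson1970}. For $k\ge2$ let
\[
b_k=\frac{1}{\log(1/\beta)}\Big(\log(\kappa k)+(|B|-1)\log\frac{\log k}{\log(1/\beta)}\Big).
\]

\begin{Theorem}\label{Thm:weak}
If $\EE\LL_B^2<\infty$, then for arbitrary disciplines $\Y^{(k)}$ is stochastically compact, with centring $b_k$ and scale 1. Whenever Theorem \ref{Thm:main} gives $\PP(\Y>N)\sim\theta\Psi(N)$,
\[
\lim_{k\to\infty}\ \sup_{N\in\mathbb Z}\big|\PP(\Y^{(k)}\le N)-\exp(-\theta\beta^{N-b_k})\big|=0 .
\]
\end{Theorem}
\begin{Proof}
For integers $N=b_k+O(1)$, \eqref{eq:Psi} gives $k\Psi(N)=\beta^{N-b_k}(1+o(1))$. Therefore
\[
\PP(\Y^{(k)}\le N)=(1-q_N\Psi(N))^k=\exp(-q_N\beta^{N-b_k})+o(1).
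\]
If $\theta_0\le q_N\le1$, then $\Y^{(k)}-b_k$ is tight and every limiting distribution function lies strictly between 0 and 1. If $q_N\to\theta$, the stated limit holds for bounded $N-b_k$, and by monotonicity it holds uniformly.
\end{Proof}

In the second case, the partial limits of $\Y^{(k)}-b_k$ are discretised Gumbel distributions. They are the laws of $\lceil\mathbf G+u\rceil-u$, $0\le u<1$, where $\PP(\mathbf G\le x)=\exp(-\theta\beta^x)$.

\subsection{Almost sure convergence of sample maxima}
\begin{Theorem}\label{Thm:as}
For every network of Section \ref{sec:2}, $\Y^{(k)}/\log k\to1/\log(1/\beta)$ almost surely.
\end{Theorem}
\begin{Proof}
Put $y_k=\log k/\log(1/\beta)$. Theorem \ref{Thm:main}(i) gives $\PP(\Y>ty_k)=k^{-t+o(1)}$ for $t>0$. So $\sum_k\PP(\Y_k>ty_k)$ converges for $t>1$, and $\sum_k\PP(\Y^{(k)}\le ty_k)\le\sum_k\exp(-k^{1-t+o(1)})$ converges for $t<1$. Apply the Borel-Cantelli lemma.
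\end{Proof}

\section{Examples}\label{sec:4}
By \eqref{eq:Psi}, the birth-death expression \eqref{eq:norton} is asymptotic to $(1-\beta)\Psi(N)$. When \eqref{eq:main} holds, it is therefore asymptotically correct if and only if $\theta=1-\beta$.

\subsection{Networks with FCFS and PS bottlenecks}
Delete the bottleneck visits from each route. This cuts the route into a \emph{first segment} and one \emph{later segment} after each bottleneck visit. Segments may be empty.

\begin{Corollary}\label{Cor:ins}
Let each bottleneck be FCFS or PS.

(a) As long as $B$ and $\beta$ are unchanged, $\theta$ does not depend on the numbers of stages in the bottleneck visits, on the numbers of servers at the bottlenecks, or on the choice between FCFS and PS.

(b) Suppose that every route visits a bottleneck, and that no queue occurs both in a first segment and in a later segment, of the same or of different routes. Then $\theta=1-\beta$.
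\end{Corollary}
\begin{Proof}
In the saturated network, the classes $c$ at $j\in B$ are completed in independent Poisson streams of rates $\bar\mu_jp_j(c)=\lambda_c/\beta$. So the queues outside $B$ are fed by independent Poisson streams, of rate $\lambda_r$ for the first segment of route $r$ and of rate $\lambda_r/\beta$ for each later segment. The process $Z$ increases when a first segment starts, and decreases when the final segment of a route ends. This description and $\widehat\pi$ involve none of the features listed in (a).

In (b), the queues of the later segments form a Kelly network that is independent of the external arrivals, and $\widehat\pi$ starts it in equilibrium. By time reversal, its segments end in independent Poisson streams. The final segments together have rate $\lambda/\beta$. Thus $Z$ is a simple random walk with upward rate $\lambda$ and downward rate $\lambda/\beta$, which reaches 1 with probability $\beta$.
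\end{Proof}

Part (b) covers queues in series, networks in which every customer enters at a bottleneck, and networks in which all queues have the same load. For these networks, with FCFS or PS bottlenecks and under \eqref{eq:L}, we obtain the explicit formula
\[
\PP(\Y>N)\sim(1-\beta)\kappa N^{|B|-1}\beta^N.
\]

\subsection{The single symmetric queue}
Consider one single-server queue with load $\beta$, in which each customer makes one visit of $\LL$ stages. Then $\Psi(N)=\beta^N$. Under PS,
\[
\PP(\Y>N)\sim(1-\beta)\beta^N\qquad\mbox{if and only if}\qquad\EE[\LL;\LL>y]=o(1/\log y).
\]
Under this condition the tail is asymptotically that of the $M/M/1$-queue, even if the service times have infinite variance.

Under LCFS, regard the customers who arrive while a given customer is in service as its children. Then $\Y>N$ if and only if generation $N$ of the resulting Galton-Watson process is non-empty. The offspring number is a sum of $\LL$ geometric variables and has mean $\beta$. By \citet{HSV1967}, the survival probability divided by $\beta^N$ has a positive limit if the offspring number has a finite $x\log x$ moment, and tends to 0 otherwise. Here this criterion reads $\EE[\LL\log\LL]<\infty$. It fails when $\EE[\LL;\LL>y]\sim1/(\log y\log\log y)$, although \eqref{eq:L} holds. So Theorem \ref{Thm:main}(iii) does not extend to networks in which all bottlenecks are LCFS, and \eqref{eq:order} needs some moment condition.

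\subsection{Two queues in parallel}
Take two independent $M/M/1$-queues. The first has arrival rate $\beta$ and service rate 1. The second has arrival rate $a\rho$ and service rate $a$, where $0<\rho<\beta$. Neither $\Psi$ nor $\widehat\pi$ depends on $a$. The second queue is a recurrent chain run at speed $a$. So in the saturated network, the probability that it exceeds its initial length before the first event at the bottleneck tends to 1 as $a\to\infty$. Hence $\theta\to0$, and \eqref{eq:norton} overestimates the tail of $\Y$ by an arbitrarily large factor.

\section{Concluding remarks}
Under the conditions of Theorem \ref{Thm:main}, the normalising constants $\Psi(N)$ determine the order of the tail of the cycle maximum, as proposed in \citet{Boucherie2022}. The remaining factor $\theta$ depends on the dynamics near level $N$ and cannot in general be read from the equilibrium distribution.

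Several cases are not covered. For arbitrary disciplines, we do not know whether $\EE\LL_B^2<\infty$ in \eqref{eq:order} can be replaced by $\EE[\LL\log\LL]<\infty$. Lemma \ref{Lem:empty} uses the exponential stages, so deterministic service times need another argument. It also uses the inequality $m(\n+\widetilde\n)\le m(\n)m(\widetilde\n)$, which may fail when the service rates depend on the state of the whole network, as in general Kelly-Whittle networks.

\end{document}
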